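\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\red}{\mathrm{red}}

\begin{document}
\begin{frontmatter}

\title{Multi-Facility Location Game with Envy Ratio on a Relative Interval: Strategyproofness and Online Checkpointing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ding et al.\ found the best deterministic strategyproof mechanism for the envy ratio with one facility on a relative interval. There, an agent's utility is $1+\beta$ times the length of the location profile, minus her distance to the facility. We ask how far $k$ facilities can improve their ratio of $1+1/\beta$.

For two facilities and at least three agents, the best deterministic strategyproof approximation ratio is exactly $1+1/(2\beta+1)$. For $k\to\infty$, with sufficiently many agents for each $k$, the best worst-case envy ratio of a deterministic strategyproof mechanism is $1+\frac{\ln 2+o(1)}{(1+\beta)k}$, and a group strategyproof mechanism attains it. The constant drops from $\ln 2$ to $1/2$ if incentives are ignored or randomization is allowed. For the deterministic approximation ratio in the same regime, we place the constant between $5/8$ and $\ln 2$. The lower bounds assume neither anonymity nor continuity. They use Ramsey theory to show that a strategyproof mechanism must solve the online checkpointing problem, although it sees all reports at once.
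\end{abstract}

\end{frontmatter}

\section{Introduction}

In \textit{approximate mechanism design without money} \citep{PT09}, a planner places facilities according to locations reported by agents, each of whom wants a facility nearby. The planner looks for a strategyproof mechanism that performs well for a social objective. \citet{Ding20} proposed a fairness objective for this game, the \textit{envy ratio}, which divides the largest utility by the smallest.

They considered two settings. On a \textit{fixed interval}, the planner knows beforehand where the agents can be. On a \textit{relative interval}, the agents can be anywhere on the line, and utilities are measured against the length $L(\x)$ of the profile $\x$. For one facility, the best deterministic ratios are $2$ and $1+1/\beta$ respectively, where $\beta>0$ is a parameter of the second setting. They suggested multiple facilities as a further direction.

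With $k$ facilities the two settings behave differently. On a fixed interval of length $L$, a grid that ignores the reports keeps every cost at most $L/(2k)$. On a relative interval the grid has to be fitted to the reports, and this invites manipulation. For example, spacing three facilities evenly over the profile $(0,3,4)$ gives $0,2,4$. The agent at $3$ can report $6$ and obtain a facility at her own location. We study how much fairness is lost because the interval must be elicited from the agents.

\subsection{Our Results}

We use two measures. The \textit{worst-case envy ratio} of a mechanism is the supremum of the envy ratios it produces. The \textit{approximation ratio} compares each outcome with the optimum for the same profile. For the best deterministic mechanisms of \citet{Ding20}, the two coincide.

In Section~\ref{two}, we treat two facilities and $n\ge3$ agents. The best deterministic strategyproof value of both measures is $1+1/(2\beta+1)$ (Theorem~\ref{thm:two}).

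In Section~\ref{many}, we treat many facilities. Write a ratio as $1+\frac{c+o(1)}{(1+\beta)k}$, where $o(1)$ refers to $k\to\infty$ and is uniform in $\beta$. Our lower bounds hold for $k\ge1000$ and all $n$ sufficiently large in terms of $k$ and $\beta$. Our mechanisms work for every $n$.
\begin{itemize}
\item For the worst-case envy ratio, deterministic strategyproof mechanisms have $c\ge\ln2\approx0.693$ (Theorem~\ref{thm:wc}). A deterministic group strategyproof mechanism achieves $c=\ln2$ (Theorem~\ref{thm:mech}).
\item For the approximation ratio, deterministic strategyproof mechanisms have $c\ge5/8$ (Theorem~\ref{thm:apx}), and the same mechanism gives $c\le\ln2$. We do not close this gap.
\item A randomized mechanism, group strategyproof in expectation, achieves $c=1/2$ in every outcome (Theorem~\ref{thm:rand}). Randomization therefore helps under both measures.
\end{itemize}

\subsection{Related Work}

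For one facility on a fixed interval, \citet{Aziz25} improved the randomized bounds of \citet{Ding20} and introduced predictions. \citet{Liu21} studied $k$ facilities on a fixed interval and obtained the deterministic ratio $2k/(2k-1)$. We know of no earlier envy ratio bounds for several facilities on a relative interval. \citet{Cai16} introduced the relative interval for the maximum envy, which is the largest difference of two costs divided by $L(\x)$. For that objective and two facilities, \citet{Chen22} placed the best deterministic additive approximation between $1/4$ and $1/2$. Our two-facility argument gives the tight value $1/2$.

For the classical objectives, \citet{PT09} proposed placing two facilities at the extreme reports. \citet{FT14} showed that deterministic anonymous strategyproof mechanisms have unbounded ratio for the social cost when $k\ge3$. \citet{FT16} gave a randomized $2$-approximation for the maximum cost. Like \citet{Lu10} and \citet{FT14}, we examine which facility locations an agent can obtain by changing her report.

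The constant $\ln 2$ comes from \textit{online checkpointing} \citep{APS13}. In that problem one maintains $k$ points in a growing interval $[0,t]$. Points may be deleted anywhere but created only at the right end, and the largest gap is compared with that of even spacing. \citet{BDNS13} achieved the asymptotic factor $\ln4$ when $k$ is a power of two, and proved the lower bound $2-\ln2$. \citet{BarOn18} showed that $\ln4$ is asymptotically tight for all large $k$. The checkpointing bound and the idea of thinning points by repeated halving belong to this literature. We include short proofs in the form that we need. What is new here is that every strategyproof mechanism is subject to this bound, and that a group strategyproof mechanism can meet it. Using Ramsey theory to put an arbitrary algorithm into a normal form is a known method; see, for example, \citet{Yao81}.

\section{Preliminaries}

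Let $N=\{1,\dots,n\}$ be the set of agents and $\x\in\mathbb{R}^n$ a location profile. Put $lm(\x)=\min_ix_i$, $rm(\x)=\max_ix_i$ and $L(\x)=rm(\x)-lm(\x)$. For a fixed $\beta>0$, the relative interval is
\[I(\x)=[lm(\x)-\beta L(\x),\ rm(\x)+\beta L(\x)].\]

\textbf{Mechanisms.} A deterministic mechanism $f$ maps each profile $\x$ to a vector $\y\in I(\x)^k$ of facility locations, which may coincide. The cost at a point $z$ is $cost(\y,z)=\min_j|y_j-z|$. We write $z\in\y$ if this cost is zero. A randomized mechanism returns a distribution over such vectors, and agents compare expected costs.

\textbf{Strategyproofness.} A mechanism is \textit{strategyproof} if no agent can lower her cost by a false report. It is \textit{group strategyproof} if no coalition can strictly lower the costs of all its members. Under a strategyproof mechanism, a coalition whose members share one location cannot lower its cost \citep{Lu10}. To see this, change their reports one at a time. This property is called \textit{partial group strategyproofness}.

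\textbf{Envy Ratio.} Agent $i$ has utility $u_i=(1+\beta)L(\x)-cost(\y,x_i)$, and
\[ER(\y,\x)=\frac{\max_iu_i}{\min_iu_i}\in[1,\infty],\]
with $ER=1$ if $L(\x)=0$. Let $ER(OPT,\x)$ be the minimum over $\y\in I(\x)^k$. The worst-case envy ratio and the approximation ratio of $f$ are
\[WC(f)=\sup_{\x}ER(f(\x),\x),\qquad \rho(f)=\sup_{\x}\frac{ER(f(\x),\x)}{ER(OPT,\x)}\le WC(f).\]

\textbf{Notations.} Let $c_{\max}$ and $c_{\min}$ be the largest and smallest costs of the agents. We call $c_{\max}-c_{\min}$ the \textit{envy}. For $L=L(\x)>0$,
\[ER(\y,\x)=1+\frac{c_{\max}-c_{\min}}{(1+\beta)L-c_{\max}}.\]
Hence, for $0\le\epsilon\le1$,
\begin{align}
ER\le1+\tfrac{\epsilon}{1+\beta}&\ \Longrightarrow\ c_{\max}-c_{\min}\le\epsilon L,\label{e1}\\
c_{\max}\le\epsilon L&\ \Longrightarrow\ ER\le1+\tfrac{\epsilon}{1+\beta-\epsilon},\label{e2}\\
c_{\max}-c_{\min}\ge\epsilon L&\ \Longrightarrow\ ER\ge1+\tfrac{\epsilon}{1+\beta-\epsilon}.\label{e3}
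\end{align}
The \textit{gaps} of a finite set $Z$ in a bounded open interval $G$ are the connected components of $G\setminus Z$. The length of $G$ is $|G|$.

\begin{lemma}\label{lem:opt}
Every profile satisfies $ER(OPT,\x)\le1+\frac1{2k(1+\beta)-1}$. If $\x$ has at most $k+1$ distinct locations, then $ER(OPT,\x)=1$.
\end{lemma}

\begin{proof}
Cut $[lm(\x),rm(\x)]$ into $k$ equal parts and use their midpoints. Then (\ref{e2}) gives the first claim.

For the second, let the locations be $z_1<\dots<z_p$ with $2\le p\le k+1$, and let $z_{i+1}-z_i=2r$ be the smallest distance between them. Use the points $z_j+r$ for $j\le i$ and $z_j-r$ for $j>i$. Two of them coincide, so $k$ facilities suffice. Every cost equals $r$.
\end{proof}

\section{Envy Ratio with Two Facilities}\label{two}

\begin{theorem}\label{thm:two}
Let $k=2$ and $n\ge3$. Every deterministic strategyproof mechanism $f$ has $\rho(f)\ge1+\frac1{2\beta+1}$. The mechanism $(lm(\x),rm(\x))$ is group strategyproof and has worst-case envy ratio at most $1+\frac1{2\beta+1}$.
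\end{theorem}

\begin{proof}
For the lower bound, by Lemma~\ref{lem:opt} and (\ref{e3}) it suffices to find a profile with three locations and envy at least $L/2$. Put three nonempty groups of agents at $0,1,2$. Two of these locations, $a<b$, have a common nearest facility $p$.

\textbf{Case 1.} $p\notin(a,b)$. The costs at $a$ and $b$ differ by $b-a\ge1=L/2$.

\textbf{Case 2.} $p\in(a,b)$. By symmetry, assume $r=p-a\le b-p$. Move the group at $b$ to $b'=p+r$, and call the new profile $\x'$. We claim that $p\in f(\x')$, which is clear if $b'=b$. Suppose $b'<b$. The group at $b'$ could report $b$, so $f(\x')$ has a facility in $[p,p+2r]$. The group at $b$ could report $b'$, so $f(\x')$ has no facility in $(p,2b-p)$. Since $p+2r<2b-p$, the claim follows.

Now move the third group to $p$. It could report its old location, so $p$ is still a facility. The locations are $p-r,p,p+r$. The other facility cannot help both outer groups, so one of them has cost $r=L/2$, while the middle group has cost $0$.

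For the upper bound, all costs are at most $L/2$, so (\ref{e2}) applies. The extreme agents have cost $0$ and do not join a manipulating coalition. The other agents can only move the facilities outwards, which helps none of them.
\end{proof}

\begin{remark}
The lower bound proof does not use the restriction to $I(\x)$. So for the maximum envy normalized by $L(\x)$, the best deterministic additive approximation with two facilities on the line is exactly $1/2$.
\end{remark}

\section{Envy Ratio with Many Facilities}\label{many}

A mechanism may depend on who reports each location and on how many agents do so. We first remove most of this dependence.

A \textit{word} is a finite sequence of real numbers, called its letters. It is \textit{over} a set if all its letters lie in that set. We write concatenation as juxtaposition and regard nonempty words as profiles. Let $\red(w)$ be the word obtained from $w$ by keeping only the first occurrence of each letter.

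\begin{definition}
A \textit{list mechanism} is a deterministic mechanism $F$, defined and strategyproof for every number of agents, such that $F(w)=F(\red(w))$ for all nonempty words $w$.
\end{definition}

We use the dual Ramsey theorem of \citet{GR71}: \textit{for all $j\le m$ and $r$, and all sufficiently large $n$, if the partitions of $\{1,\dots,n\}$ into $j$ nonempty classes are colored with $r$ colors, then there is a partition into $m$ nonempty classes all of whose coarsenings with $j$ classes have the same color.} Applying it successively for $j=1,\dots,m$, with sufficiently many classes at the intermediate steps, gives one partition that works for all $j\le m$.

\begin{lemma}\label{lem:ramsey}
Let $\varphi(\x)<\infty$ depend only on the set of locations in $\x$. Suppose that for infinitely many $n$ there is a deterministic strategyproof mechanism $f_n$ for $n$ agents with $ER(f_n(\x),\x)\le\varphi(\x)$ for all $\x$. Then some list mechanism satisfies the same bound.
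\end{lemma}

\begin{proof}
For a nonempty word $\sigma$ with distinct letters, let
\[C_\sigma=\{\y\in I(\sigma)^k: ER(\y,\sigma)\le\varphi(\sigma)\}.\]
This set is nonempty and compact. We need a point $F\in\prod_\sigma C_\sigma$ such that
\begin{equation}\label{constraint}
cost(F(\red(uzv)),z)\le cost(F(\red(uz'v)),z)+\eta
\end{equation}
for all words $u,v$, all reals $z,z'$ and all $\eta>0$. These conditions are closed. By Tychonoff's theorem, it suffices to satisfy any finite family of them.

Let $A$ be the set of letters in such a family, $m$ the largest length of a word $uzv$ in it, and $\eta$ its smallest tolerance. On profiles over $A$, the outputs of all $f_n$ lie in one bounded subset of $\mathbb{R}^k$. Divide this subset into finitely many cells of diameter at most $\eta/2$ in the maximum norm.

Order the classes of every partition of $N$ by their least elements. For a partition $P$ with $j\le m$ classes and $\sigma\in A^j$, let $\x(P,\sigma)$ be the profile that puts the $i$th class at $\sigma_i$. Color $P$ by the map that sends $\sigma\in A^j$ to the cell of $f_n(\x(P,\sigma))$. The number of colors does not depend on $n$. So for a suitable $n$ there is a partition $Q$ with $m$ classes such that the color of a coarsening of $Q$ depends only on its number of classes.

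For $w\in A^m$ put $g(w)=f_n(\x(Q,w))$. Merging the classes of $Q$ that receive equal letters gives a coarsening $P$ with $\x(Q,w)=\x(P,\red(w))$. Hence the cell of $g(w)$ depends only on $\red(w)$. For each $\sigma$ of the form $\red(w)$ with $w\in A^m$, choose one such $w$ and set $F(\sigma)=g(w)\in C_\sigma$. Choose the other coordinates of $F$ arbitrarily.

Consider a condition (\ref{constraint}) of the family, and let $z^p$ denote $p=m-|u|-|v|\ge1$ copies of $z$. Partial group strategyproofness gives
\[cost(g(uz^pv),z)\le cost(g(u(z')^pv),z).\]
Passing from $g$ to $F$ changes each side by at most $\eta/2$, which proves (\ref{constraint}).
\end{proof}

Under a list mechanism, one agent is as powerful as any number of copies of her. For words $\pi,\sigma$ and a nonempty word $\tau$, we have $F(\pi z\sigma)=F(\pi z^{|\tau|}\sigma)$. Partial group strategyproofness then gives
\begin{equation}\label{insert}
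cost(F(\pi z\sigma),z)\le cost(F(\pi\tau\sigma),z).
\end{equation}
For $t>0$ and a possibly empty word $\pi$ over $[0,t]$, define
\[K(\pi,t)=\{z\in[0,t]: z\in F(\pi z\sigma)\text{ for every word $\sigma$ over }[0,t]\}.\]
These are the locations at which the next agent is sure to get a facility, as long as later reports stay in $[0,t]$.

\begin{lemma}\label{lem:K}
Let $F$ be a list mechanism and $\pi$ a word over $[0,t]$.
\begin{enumerate}
\item[(a)] If $t'\ge t$ and $\tau$ is over $[0,t']$, then $K(\pi\tau,t')\cap[0,t]\subseteq K(\pi,t)$.
\item[(b)] If $F$ has envy at most $\epsilon L(w)$ on every word $w$, then $K(\pi,t)$ meets every interval $[a,b]\subseteq[0,t]$ with $b-a>2\epsilon t$.
\item[(c)] For every $D\subseteq[0,t]$ there is a word $\tau$ over $D$, of length at most $k$, with two properties. Every point of $K(\pi\tau,t)\cap D$ is a letter of $\tau$. Every letter of $\tau$ is a facility of $F(\pi\tau\sigma)$ for all $\sigma$ over $[0,t]$.
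\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $z$ belong to the left side and let $\sigma$ be over $[0,t]$. By (\ref{insert}), $cost(F(\pi z\sigma),z)\le cost(F(\pi\tau z\sigma),z)=0$.

(b) Suppose that $[a,b]$ misses $K(\pi,t)$. For each $z\in[a,b]$ there is a word $\sigma_z$ over $[0,t]$ with $r_z=cost(F(\pi z\sigma_z),z)>0$. Choose a finite $Z\subseteq[a,b]$ such that the intervals $(z-r_z,z+r_z)$, $z\in Z$, cover $[a,b]$. Let $\tau$ consist of $a$, $(a+b)/2$ and $b$, followed by all $\sigma_z$ with $z\in Z$.

For $z\in Z$ we have $F(\pi\tau)=F(\pi\tau\sigma_z)$, so (\ref{insert}) gives $cost(F(\pi\tau),z)\ge r_z$. Thus $F(\pi\tau)$ has no facility in $[a,b]$. The cost at $(a+b)/2$ then exceeds the smaller of the costs at $a$ and $b$ by $(b-a)/2>\epsilon t\ge\epsilon L(\pi\tau)$, a contradiction.

(c) Start with $\tau$ empty. While $K(\pi\tau,t)\cap D$ has a point that is not a letter of $\tau$, append that point to $\tau$. By the definition of $K$, every appended point remains a facility under all continuations over $[0,t]$. So the process stops after at most $k$ steps.
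\end{proof}

\subsection{Deterministic Mechanisms}

We prove two lower bounds and then give a mechanism. The next lemma is the form of the checkpointing bound \citep{BarOn18} that we use. Let $\Phi(\ell)=\ell\ln4-\ln(4\ell)$.

\begin{lemma}\label{lem:thin}
Let $G$ be an open interval of length $\ell\ge1$. Let $Z_s$, $s\ge1$, be finite subsets of $G$ with $Z_s\supseteq Z_{s'}$ for $s\le s'$. If every gap of $Z_s$ in $G$ has length at most $s$, then $\int_1^\ell|Z_s|\,\frac{ds}s\ge\Phi(\ell)$.
\end{lemma}

\begin{proof}
We use induction on $|Z_1|$. Since $\Phi(1)=0$, assume $\ell>1$. The sets $Z_s$ with $s<\ell$ are finite, nonempty and nested, so they share a point. This point contributes $\ln\ell$ to the integral and splits $G$ into parts of lengths $a\ge b$. Apply the induction hypothesis to each part of length at least $1$. Let $\Delta$ be the resulting lower bound minus $\Phi(\ell)$. Recall that $1+v\ge2^v$ for $v\in[0,1]$.

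\textbf{Case 1.} $b\ge1$. Then $\Delta=\ln\frac{\ell^2}{4ab}\ge0$.

\textbf{Case 2.} $a\ge1>b$. Then $\Delta=\ln\frac{(a+b)^2}a-b\ln4$. As $(a+b)^2/a$ increases in $a$ for $a\ge b$, we get $\Delta\ge2\ln(1+b)-b\ln4\ge0$.

\textbf{Case 3.} $a<1$. Then $1<\ell<2$ and $\Delta=2\ln\ell-(\ell-1)\ln4\ge0$.
\end{proof}

\begin{theorem}\label{thm:wc}
Let $k\ge1000$ and $\beta>0$. For all sufficiently large $n$, every deterministic strategyproof mechanism $f$ satisfies
\[WC(f)>1+\frac{\ln2}{(1+\beta)k}\Big(1-\frac{\ln k}{\sqrt k}\Big).\]
\end{theorem}

\begin{proof}
Put $\theta=\ln k/\sqrt k\le1/4$ and $\epsilon=(1-\theta)(\ln2)/k$. Suppose the claim fails for infinitely many $n$. By Lemma~\ref{lem:ramsey} and (\ref{e1}), some list mechanism has envy at most $\epsilon L(w)$ on every word $w$.

Let $\delta=1/\sqrt k$ and $q=1/(1-\delta)$. Starting from the empty word $\pi_{-1}$, obtain $\pi_j$ for $j\ge0$ by extending $\pi_{j-1}$ as in Lemma~\ref{lem:K}(c), with $t=q^j$ and $D=[0,q^j]$. Put $Y_j=K(\pi_j,q^j)$. By Lemma~\ref{lem:K},
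\[|Y_j|\le k,\qquad Y_{j+1}\cap[0,q^j]\subseteq Y_j,\]
and the gaps of $Y_j$ in $(0,q^j)$ have length at most $2\epsilon q^j$. These are the rules of online checkpointing, observed at the times $q^j$.

Fix $i\ge1$ and let $G_i=(q^{i-1},q^i)$. In units of $2\epsilon q^i$, its length is
\[\ell=\frac\delta{2\epsilon}=\frac{\sqrt k}{(1-\theta)\ln4}\in[1,\sqrt k].\]
Apply Lemma~\ref{lem:thin} in these units, with $Z_s=Y_j\cap G_i$ for $q^{j-i}\le s<q^{j-i+1}$. For an integer $h$ with $q^h\ge\ell$, it gives
\[\ln q\sum_{j=i}^{i+h}|Y_j\cap G_i|\ge\Phi(\ell).\]
The intervals $G_i$ are disjoint, so summing over $i=1,\dots,p$ yields $(p+h)k\ln q\ge p\,\Phi(\ell)$. Letting $p\to\infty$, we obtain $k\ln q\ge\Phi(\ell)$. However,
\[k\ln q\le\frac{k\delta}{1-\delta}=\sqrt k+\frac1{1-\delta}<\sqrt k+2,\]
whereas
\[\Phi(\ell)\ge(1+\theta)\sqrt k-\ln(4\sqrt k)=\sqrt k+\tfrac12\ln k-\ln4>\sqrt k+2.\]
This is a contradiction.
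\end{proof}

The profiles used above may have many locations, and then the optimum has envy too. To bound the approximation ratio, we use such profiles only for a weak bound on the gaps. The contradiction comes from profiles with $k+1$ locations, where the optimum has no envy.

\begin{theorem}\label{thm:apx}
Let $k\ge1000$ and $\beta>0$. For all sufficiently large $n$, every deterministic strategyproof mechanism $f$ satisfies
\[\rho(f)>1+\frac5{8(1+\beta)k}.\]
\end{theorem}

\begin{proof}
Put $\epsilon=5/(8k)$, $\gamma=2\epsilon$ and $\lambda=20/11$. Suppose the claim fails for infinitely many $n$. Apply Lemma~\ref{lem:ramsey} with $\varphi(\x)=(1+\frac\epsilon{1+\beta})ER(OPT,\x)$. By Lemma~\ref{lem:opt} and (\ref{e1}), the resulting list mechanism $F$ has envy at most $\epsilon L$ on words with at most $k+1$ distinct letters. It has envy at most $\lambda\epsilon L$ on all words, because
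\[\epsilon+\frac{1+\beta+\epsilon}{2k(1+\beta)-1}\le\epsilon+\frac{1+\epsilon}{2k-1}=\Big(1+\frac{8k+5}{10k-5}\Big)\epsilon\le\lambda\epsilon.\]

\textbf{Step 1: a random scale.} Let $m=10^4$, let $U$ be uniform on $\{0,\frac1m,\dots,\frac{m-1}m\}$, and put $T=\min\{1+U,(2+U)/\lambda\}$. Then $1\le T<3/\lambda<2$. Since $\Pr[U<v]\ge v$ for $v\le1$,
\begin{equation}\label{tails}
\Pr[T<s]\ge s-1\ \ (s\le2),\qquad \Pr[\lambda T<s]\ge s-2\ \ (s\le3).
\end{equation}
The two terms in the minimum agree at $2/9$. Comparing the sum with the integral of a decreasing function gives
\begin{equation}\label{mean}
\mathbb{E}[1/T]\le\ln\tfrac{11}9+\tfrac{20}{11}\ln\tfrac{27}{20}+\tfrac1m<0.747.
\end{equation}

\textbf{Step 2: nested sets.} Start with the empty word and go through the values $t$ of $T$ in \textit{decreasing} order. For each $t$, extend the current word by Lemma~\ref{lem:K}(c) with $D=[0,1]$. Call the result $\pi_t$, and let $Z_t\subseteq[0,1]$ be its set of letters. By the construction and Lemma~\ref{lem:K}:
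\begin{enumerate}
\item[(i)] $Z_t\supseteq Z_{t'}$ for $t\le t'$;
\item[(ii)] the gaps of $Z_t$ in $(0,1)$ have length at most $\lambda\gamma t$;
\item[(iii)] every point of $Z_t$ is a facility of $F(\pi_t\sigma)$ for all $\sigma$ over $[0,t]$.
\end{enumerate}
In particular, $1\le|Z_t|\le k$. For an open interval $G\subseteq(0,1)$, let $M_t(G)=\sum_H\lceil|H|/(\gamma t)\rceil$, where $H$ ranges over the gaps of $Z_t$ in $G$. Write $M_t=M_t((0,1))$.

\textbf{Step 3: an upper bound on $M_t$.} We claim that
\begin{equation}\label{count}
M_t+\frac{t-1}{\gamma t}\le k+2.
\end{equation}
A nonempty open interval $H$ contains $\lceil|H|/(\gamma t)\rceil-1$ disjoint closed intervals of length $\gamma t$. Choose such intervals in every gap of $Z_t$ in $(0,1)$, and also in $(1,t)$ if $t>1$. There are at most $|Z_t|+1$ gaps. So the number of chosen intervals plus $|Z_t|$ is at least $M_t+\frac{t-1}{\gamma t}-2$.

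If (\ref{count}) fails, we can append to $\pi_t$ the midpoints of $k+1-|Z_t|$ chosen intervals. The new word is over $[0,t]$ and has $k+1$ distinct letters. By (iii) its smallest cost is $0$, so every cost is at most $\epsilon t=\gamma t/2$. Each of these intervals therefore contains a facility. Together with $Z_t$ this gives $k+1$ facilities, which is impossible.

\textbf{Step 4: a lower bound on $\mathbb{E}[M_T]$.} Let $G$ be a gap in $(0,1)$ of the smallest of the sets $Z_t$, and put $\ell=|G|/\gamma$. By (ii), $\ell<3$. Also $M_t(G)\ge\lceil\ell/t\rceil$ for all $t$. We show that $\mathbb{E}[M_T(G)]\ge\ell$.

\textbf{Case 1.} $\ell\le2$. Then $M_t(G)\ge1+\mathbf 1[t<\ell]$, and (\ref{tails}) applies.

\textbf{Case 2.} $\ell>2$, and $M_t(G)\ge3$ whenever $\lambda t<\ell$. Since every $t$ is less than $2$, we have $M_t(G)\ge2+\mathbf 1[\lambda t<\ell]$, and (\ref{tails}) applies again.

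\textbf{Case 3.} $\ell>2$, and $M_s(G)=2$ for some value $s$ of $T$ with $\lambda s<\ell$. By (ii), $Z_s$ meets $G$. So it cuts $G$ into exactly two parts, of lengths $\gamma\ell_1$ and $\gamma\ell_2$ with $\ell_1,\ell_2\le s$. For every $t$,
\[M_t(G)\ge2+\mathbf 1[t<\ell_1]+\mathbf 1[t<\ell_2].\]
For $t\le s$ this follows from (i), and for $t>s$ the indicators vanish. By (\ref{tails}), the expectation is at least $\ell_1+\ell_2=\ell$.

Summing over $G$ gives $\mathbb{E}[M_T]\ge1/\gamma$. Now (\ref{mean}) and (\ref{count}) imply
\[k+2\ge\frac{2-\mathbb{E}[1/T]}\gamma>\frac{4k}5\cdot1.253=1.0024\,k,\]
which is false for $k\ge1000$.
\end{proof}

We now match Theorem~\ref{thm:wc}. The mechanism reads the reports in order and covers them with blocks, each carrying a grid that is halved as $L(\x)$ grows. An agent who opens a new block influences the grid near her, so she receives a facility of her own. There can be arbitrarily many such agents, but most of them are then very close to agent 1. They are served by points that do not depend on the blocks.

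For $k\ge1000$, let $A$ be the power of two with $\sqrt k\le A<2\sqrt k$, and put
\[\Lambda=\log_2(2k),\qquad m=\Big\lfloor\frac k{2A+4\Lambda}\Big\rfloor,\qquad q=2^{1/m},\]
\[\delta=1-\frac1q,\qquad\gamma=\frac\delta{(1-2\delta)A}.\]
Then $m\ge4$ and $\frac1{2m}\le\delta\le\frac{\ln2}m$.

\begin{definition}
\textit{Mechanism Checkpoint} sets $o=x_1$ and $L=L(\x)$. If $L=0$, it places all facilities at $o$. Otherwise it proceeds as follows.

\textbf{Blocks.} Block $B_j$, $j\in\mathbb{Z}$, will be a closed interval of length $\delta q^j=q^j-q^{j-1}$. Let $i$ be the first agent with $x_i\ne o$, and let $j_0$ be the least integer with $q^{j_0}\ge|x_i-o|$. On her side of $o$, lay the blocks $B_j=o\pm[q^{j-1},q^j]$ for all $j\le j_0$. She \textit{owns} $B_{j_0}$. Let $R$ be the interval formed by $o$ and the blocks laid so far. Process the later agents in order. If an agent is outside $R$, attach the next blocks one by one to the end of $R$ facing her, until she is in $R$. She owns the last of these blocks.

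\textbf{Marks.} Cut each block into $2^h$ equal parts, where $h\ge0$ is least such that the parts have length at most $\gamma L$. The \textit{marks} of the block are the endpoints of these parts and the location of its owner, if it has one.

\textbf{Facilities.} Let $r$ be the largest number of the form $2^j$, $j\in\mathbb{Z}$, with $r\le\gamma L$. Place a facility at each of the following points that lies in $[lm(\x),rm(\x)]$:
\begin{enumerate}
\item[(I)] $lm(\x)$, $rm(\x)$ and $o$;
\item[(II)] $o\pm2^jr$ for integers $j\ge0$;
\item[(III)] the marks at distance at least $r$ from $o$.
\end{enumerate}
Any remaining facilities are placed at $o$.
\end{definition}

\begin{lemma}\label{lem:feas}
Mechanism Checkpoint uses at most $k$ facilities, and every cost is at most $\gamma L/2$.
\end{lemma}

\begin{proof}
Assume $L>0$, and let $B_J$ be the last block. For each $j\le J$, the point $o$ and the blocks of index at most $j$ form an interval of length $q^j$. Each end of $R$ is either $o$ or an endpoint of an owned block, so it is within $\delta q^J$ of an agent. Hence $(1-2\delta)q^J\le L\le q^J$. Since $r>\gamma L/2$,
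\[\frac{q^J}r<\frac2{(1-2\delta)\gamma}=\frac{2A}\delta\le4mA\le2k.\]
So there are at most $2(\Lambda+1)$ facilities of type (II).

A block $B_j$ contributes to type (III) only if $q^j\ge r$, and there are at most $m\Lambda+1$ such blocks. Block $B_{J-i}$ has length at most $A2^{-i/m}\gamma L$. As $A$ is a power of two, this block has at most $\max\{1,A2^{-\lfloor i/m\rfloor}\}$ parts, and thus at most $A2^{-\lfloor i/m\rfloor}+3$ marks. The total number of facilities is at most
\[3+2(\Lambda+1)+2mA+3(m\Lambda+1)\le m(2A+4\Lambda)\le k,\]
where we used $m,\Lambda\ge4$.

For the costs, we show that each agent $i$ lies between two listed points at distance at most $\gamma L$ from each other. If $|x_i-o|\le r$, take $o$ and the point $o\pm r$ on her side. Otherwise, take the endpoints of a part containing $x_i$, and replace the inner one by $o\pm r$ if it is closer than $r$ to $o$. A point outside $[lm(\x),rm(\x)]$ can be replaced by the corresponding extreme location. These replacements only shorten the interval.
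\end{proof}

\begin{lemma}\label{lem:gsp}
Mechanism Checkpoint is group strategyproof.
\end{lemma}

\begin{proof}
Call the mechanism $f$. Suppose a coalition $S$ changes $\x$ to $\x'$ and all its members gain. Agent 1 and the extreme agents have cost $0$, so they are not in $S$. Thus $o$ is unchanged, $lm(\x')\le lm(\x)$ and $rm(\x')\ge rm(\x)$. Neither $L$ nor $r$ decreases.

Let $i$ be the first member of $S$. Her cost is positive, so $x_i$ lies in a gap $G$ of $f(\x)$ in $(lm(\x),rm(\x))$. We show that $f(\x')$ has no facility in $G$, which contradicts her gain.

The facilities of type (I) for $\x'$ clearly avoid $G$. Every point of type (II) for $\x'$ is also of type (II) for $\x$, so it avoids $G$ as well. It remains to consider type (III). Since $o\pm r\notin G$, there are two cases.

\textbf{Case 1.} $G\subseteq(o-r,o+r)$. As $r$ does not decrease, $G$ contains no point of type (III) for $\x'$.

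\textbf{Case 2.} $G$ is disjoint from $[o-r,o+r]$. Then $G$ contains no mark for $\x$. In particular, agent $i$ owns no block under $\x$, so $x_i$ lies in a block $B$ laid before her turn. The endpoints of $B$ are marks, so $G$ lies in the interior of $B$.

All agents before $i$ report truthfully. Hence $B$ is also laid under $\x'$, and its owner, if any, is unchanged and reports the same location. Since $L$ does not decrease, the marks of $B$ for $\x'$ are among its marks for $\x$. The marks of the other blocks avoid the interior of $B$. So $G$ contains no mark for $\x'$.
\end{proof}

\begin{theorem}\label{thm:mech}
For $k\ge1000$, every $n$ and every $\beta>0$, Mechanism Checkpoint is a deterministic group strategyproof mechanism $f$ with
\[\rho(f)\le WC(f)\le1+\frac{\ln2}{(1+\beta)k}\Big(1+O\Big(\frac{\ln k}{\sqrt k}\Big)\Big),\]
where the implied constant is absolute.
\end{theorem}

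\begin{proof}
We have $2mA\ge k/(1+2\Lambda/A)-2A=k\,(1-O(\ln k/\sqrt k))$ and $\delta=O(1/\sqrt k)$. Therefore
\[\frac\gamma2\le\frac{\ln2}{2mA(1-2\delta)}\le\frac{\ln2}k\Big(1+O\Big(\frac{\ln k}{\sqrt k}\Big)\Big).\]
Now apply Lemmas~\ref{lem:feas} and \ref{lem:gsp}, together with (\ref{e2}).
\end{proof}

\subsection{Randomized Mechanisms}

The standard device of shifting a grid at random escapes both lower bounds.

\begin{theorem}\label{thm:rand}
For $k\ge3$ there is a randomized mechanism, group strategyproof in expectation, all of whose outcomes have envy ratio at most $1+\frac1{2(k-2)(1+\beta)-1}$.
\end{theorem}

\begin{proof}
Assume $L(\x)>0$. Let $g=L(\x)/(k-2)$, and let $U$ be uniform on $[0,1)$. Place facilities at $lm(\x)$, at $rm(\x)$, and at the points of $g(\mathbb{Z}+U)$ strictly between them, of which there are at most $k-2$. Any remaining facility goes to $lm(\x)$. Every cost is at most $g/2$, so (\ref{e2}) gives the bound.

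The cost at a point $z\in[lm(\x),rm(\x)]$ is distributed as $\min\{z-lm(\x),\,rm(\x)-z,\,gV\}$, with $V$ uniform on $[0,1/2]$. A manipulating coalition excludes the extreme agents, so it cannot decrease $z-lm(\x)$, $rm(\x)-z$ or $g$.
\end{proof}

\subsection{Discussion}

For the worst-case envy ratio, the constant $1/2$ of Theorem~\ref{thm:rand} is optimal even without incentives. Any $k$ facilities leave a gap of length at least $L/(k+1)$, so $n$ evenly spaced agents have envy at least $L/(2k+2)-O(L/n)$. Deterministic strategyproofness thus multiplies the worst-case excess $ER-1$ by a factor that tends to $\ln4$.

Theorems~\ref{thm:wc} and \ref{thm:apx} rely on Ramsey theory and compactness. They give no explicit bound on the number of agents needed, and say nothing when $n$ is close to $k$.

\section{Conclusion and Future Work}

We extended the relative interval model of \citet{Ding20} to $k$ facilities. For two facilities, we found the exact deterministic ratio. For large $k$ and sufficiently many agents, we found the asymptotically optimal deterministic worst-case envy ratio, whose constant is $\ln2$.

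Three questions remain. The first is the exact constant for the approximation ratio, which lies between $5/8$ and $\ln2$. The second is whether an anonymous mechanism can reach $\ln2$, since ours uses the order of the agents. The third is whether the lower bounds hold with a number of agents polynomial in $k$.

\end{document}
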